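\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Note On the Limits of Convex Nonlinear Regression Under L2 Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the square root model of Gokcesu and Gokcesu, whose square loss is convex in its weights, can be improved. For binary targets, one member of their family, with suitable features and one extra weight, matches every model with convex square loss up to the factor $3/2+\sqrt2$. No convexity preserving transform achieves a smaller factor with any finite number of features. We also find a dimension threshold. With two weights, the square root model is matched to any accuracy by linear regression on finitely many fixed features. With three, every finite feature set does almost no better than predicting zero on some data that the model fits almost perfectly.
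\end{abstract}

\section{Introduction}

A common way to obtain a nonlinear regression model is to pass a linear score through a transform. Under the square (L2) loss, this usually destroys convexity, and even one logistic neuron can have exponentially many local minima \cite{auer}. Some transforms avoid the problem. For binary targets, Reid and Williamson characterized the smooth links that make a proper loss convex \cite{reid}, and there are multiclass and exp-concave versions of this theory \cite{williamson,kamalaruban}. For bounded real targets, Gokcesu and Gokcesu gave a square root transform that keeps the square loss convex on the whole real line, and suggested it as a step towards richer models that remain easy to train \cite{gokcesu}.

These works decide when the objective is convex. They leave open how much better another convex model could fit the data. They also leave open whether the nonlinearity achieves anything that linear regression could not achieve with more features.

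The limits of fixed features have been studied mainly against nonconvex models. Under a fixed input distribution, neurons such as the ReLU can require a number of features exponential in the dimension \cite{barron,yehudai,kamath,wu}. Recent distribution-free separations concern trained networks in growing dimension \cite{barzilai,chen}. Here, the competitor is itself a convex least squares problem, and three weights will suffice to defeat every finite feature set.

Our tools have classical sources. We count dimensions with an orthonormal basis as in \cite{barron,hsu}. We combine this with a form of the Parseval relation for the Radon and ridgelet transforms \cite{natterer,candes}; the same smoothing by averages underlies Lafforgue's estimate on the sphere \cite{lafforgue}. The hard data exploit the familiar sensitivity of least squares to leverage points \cite{rousseeuw}. Our features for two weights use lacunary series, an idea from the snowflake embeddings of Assouad and Kahane \cite{assouad,kahane}.

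After some preliminaries, we first attach a number $C(g)$ to each transform $g$, and show that no convex model beats $g$ by more than this factor on binary targets (Theorem \ref{thm:upper}). It equals $3$ for the transform of \cite{gokcesu} tuned to the target range. Its minimum over all admissible transforms is $3/2+\sqrt2\approx2.914$, attained by another member of the same family. Then, we prove that additional features never reduce $C(g)$ (Theorem \ref{thm:sharp}). Finally, we show that the square root model with $d$ weights can be replaced by a finite linear model if and only if $d\leq2$ (Theorems \ref{thm:linear} and \ref{thm:two}).

\section{Preliminaries}

We scale the targets so that $|y|\leq1$. A \emph{data set} is a finitely supported distribution $P$ of pairs $(\bs x,y)$. It is \emph{binary} if $y=\pm1$. The loss of a predictor $h$ is
\begin{align*}
L_P(h)=\E_P(h(\bs x)-y)^2.
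\end{align*}
Sample weights are only a convenience. If $P$ has $N$ atoms, repeating an atom of mass $p$ exactly $\lceil np\rceil$ times gives unweighted data $P_n\to P$ with $L_{P_n}\geq\frac{n}{n+N}L_P$.

A \emph{feature space} is a finite dimensional vector space $V$ of real functions of $\bs x$. We assume no regularity of these functions and no bound on their coefficients.

\begin{definition}
A \emph{convex model} with $d$ weights is a real function $f(\bs w,\bs x)$ such that $(f(\bs w,\bs x)-y)^2$ is convex in $\bs w\in\R^d$ for every input $\bs x$ and every $|y|\leq1$.
\end{definition}

No architecture or smoothness is assumed. It is enough to check $y=\pm1$, since
\begin{align}
(a-y)^2+1-y^2=\tfrac{1+y}2(a-1)^2+\tfrac{1-y}2(a+1)^2.\label{eq:mix}
\end{align}

\begin{definition}
A transform $g$ is \emph{admissible} if it is an increasing bijection of $\R$, $g(\pm1)=\pm1$, and both $(g\pm1)^2$ are convex. It has \emph{square root growth} if, in addition, $g(z)^2=O(1+|z|)$. We write $g[\bs w]$ for the predictor $g(\bs w^T\bs x)$.
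\end{definition}

The condition $g(\pm1)=\pm1$ is an affine normalization of the score. Under square root growth, $(g(z)-y)^2$ is convex and $O(1+|z|)$. Hence, it is $K$-Lipschitz in $z$ for all $|y|\leq1$, for some $K=K(g)\geq1$.

By \cite[Lemma 1]{gokcesu}, the transform
\begin{align}
g_\rho(z)=\rho\sign(z)\left(\sqrt{1+\alpha|z|}-1\right)\label{eq:family}
\end{align}
makes $(g_\rho(z)-y)^2$ convex whenever $\alpha>0$ and $|y|\leq\rho$. We take $\rho\geq1$ and $\alpha=(1+1/\rho)^2-1$. Then $g_\rho$ is admissible, odd, and has square root growth.

The following elementary property reduces convex models to transforms, one input at a time.

\begin{proposition}\label{prop:reduce}
Let $F:\R^d\to\R$ be such that both $(F\pm1)^2$ are convex. Then $F\geq1$ everywhere, or $F\leq-1$ everywhere, or $F(\bs w)=\gamma(z(\bs w))$ with $z$ affine and $\gamma$ admissible.
\begin{proof}
Since $4F=(F+1)^2-(F-1)^2$, the function $F$ is locally Lipschitz. Outside the first two cases, we may translate so that $c=F(\bs0)\in(-1,1)$. Let $\bs\xi$ and $\bs\zeta$ be subgradients of $(F+1)^2$ and $(F-1)^2$ at $\bs0$. By \eqref{eq:mix}, $\frac{1-c}2\bs\xi+\frac{1+c}2\bs\zeta$ is a subgradient of $(F-c)^2=O(\|\bs w\|^2)$ at $\bs0$, so it vanishes.

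On the half space $\bs\xi^T\bs w\geq0$, we have $(F+1)^2\geq(c+1)^2$, hence $F\geq c$ by continuity. Likewise, $F\leq c$ where $\bs\xi^T\bs w\leq0$. Thus $F=c$ on $\bs\xi^\perp$. If $\bs\xi=\bs0$, take $z\equiv c$ and the identity transform. Otherwise, for $p=(F\pm1)^2$ and $\bs v\perp\bs\xi$, let $\lambda\downarrow0$ in
\begin{align*}
p(\bs w+\bs v)\leq(1-\lambda)p\big(\bs w/(1-\lambda)\big)+\lambda p(\bs v/\lambda).
\end{align*}
This gives $p(\bs w+\bs v)\leq p(\bs w)$, and equality follows by using $-\bs v$. Hence $F=\gamma_0(\bs\xi^T\bs w)$ for some $\gamma_0$.

The convex function $(\gamma_0+1)^2$ has a positive subgradient at $0$, so $\gamma_0$ increases strictly to $\infty$ on $[0,\infty)$. The same argument with $(\gamma_0-1)^2$ applies on $(-\infty,0]$. Thus $\gamma_0$ is an increasing bijection, and an affine change of its argument makes it admissible.
\end{proof}
\end{proposition}

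\section{Optimal Convex Model for Square Loss}

A convex model may use a different transform at every input, and we want one transform that competes with all of them. We begin with the smallest error possible at a given score. Let
\begin{align*}
\mu(z)=\begin{cases}|2-\sqrt{2+2z}|,&z\geq-1,\\ \sqrt{2-2z},&z\leq-1.\end{cases}
\end{align*}

\begin{lemma}\label{lem:env}
For $y=\pm1$ and $z\in\R$, the infimum of $|\gamma(z)-y|$ over admissible $\gamma$ is $\mu(yz)$. The infimum is the same over transforms with square root growth.
\begin{proof}
By the reflection $\gamma(z)\mapsto-\gamma(-z)$, assume $y=1$. The convex function $(\gamma+1)^2$ agrees with $2+2z$ at $z=\pm1$. It is therefore at most $2+2z$ on $[-1,1]$ and at least $2+2z$ on $[1,\infty)$. Similarly, $(\gamma-1)^2\geq2-2z$ for $z\leq-1$. These three bounds give $|\gamma-1|\geq\mu$.

Conversely, for $\lambda>0$, define $\psi_\lambda$ and $c_\lambda>0$ by
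\begin{align*}
\psi_\lambda'(a)=c_\lambda\max\{1+a,\lambda(1-a)\},\quad\psi_\lambda(\pm1)=\pm1.
\end{align*}
Let $\gamma_\lambda=\psi_\lambda^{-1}$. The derivatives of $(\gamma_\lambda\pm1)^2$ at $\psi_\lambda(a)$ are $2(a\pm1)/\psi_\lambda'(a)$. They are continuous, and are constant or increasing on each side of $a=\frac{\lambda-1}{\lambda+1}$. Hence $\gamma_\lambda$ is admissible, and it has square root growth.

As $\lambda\to0$, we have $\psi_\lambda(a)\to(1+a)^2/2-1$ for $a\geq-1$, so $\gamma_\lambda(z)\to\sqrt{2+2z}-1$ for $z>-1$. Symmetrically, $\gamma_\lambda(z)\to1-\sqrt{2-2z}$ for $z<1$ as $\lambda\to\infty$.
\end{proof}
\end{lemma}

\begin{definition}
The \emph{factor} of an admissible transform is
\begin{align*}
C(g)=\sup_{y=\pm1,\ z\neq y}\frac{(g(z)-y)^2}{\mu(yz)^2}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:value}
Every admissible $g$ has $C(g)\geq3/2+\sqrt2$. Equality holds for
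\begin{align*}
g_\star(z)=g_{1+\sqrt2}(z)=(1+\sqrt2)\sign(z)\left(\sqrt{1+|z|}-1\right).
\end{align*}
Moreover, $C(g_1)=3$.
\begin{proof}
Let $\kappa=1/\mu(0)=1+1/\sqrt2$, so that $\kappa^2=3/2+\sqrt2$. One of $|g(0)\pm1|$ is at least $1$, which gives the lower bound. For odd transforms, it suffices to consider $y=1$.

Let $\rho=1+\sqrt2=\sqrt2\kappa=2\kappa-1$. For $z\geq0$,
\begin{align*}
|1-g_\star(z)|=|1+\rho-\rho\sqrt{1+z}|=\kappa\mu(z).
\end{align*}
For $z\leq0$, we have $0<1-g_\star(z)=1-\rho+\rho\sqrt{1-z}$. This is at most $\kappa\mu(z)$ on $[-1,0]$ because $\sqrt{1-z}+\sqrt{1+z}\leq2$, and on $(-\infty,-1]$ because $\rho\geq1$.

For $g_1$, we have $\alpha=3$. If $z\geq0$ and $z\neq1$, then
\begin{align*}
\frac{|1-g_1(z)|}{\mu(z)}=\frac32\cdot\frac{2+\sqrt{2+2z}}{2+\sqrt{1+3z}}\leq\kappa<\sqrt3,
\end{align*}
since $\sqrt{2+2z}-\sqrt{1+3z}\leq\sqrt2-1$. If $z\leq0$, then $(1-g_1)^2=1-3z$, which is below $3\mu^2$ for $z\leq-1$. On $[-1,0]$,
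\begin{align*}
3\mu(z)^2-(1-3z)=\tfrac12\left(3\sqrt{2+2z}-4\right)^2\geq0,
\end{align*}
with equality at $z=-1/9$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every convex model $f$ with $d$ weights, there are features $\bs\phi(\bs x)\in\R^{d+1}$ such that $z=(\bs w,1)^T\bs\phi(\bs x)$ and $f=f(\bs w,\bs x)$ satisfy
\begin{align}
(g(z)-y)^2\leq C(g)(f-y)^2+(C(g)-1)(1-y^2)\label{eq:factor}
\end{align}
for all $\bs w$, $\bs x$, $|y|\leq1$ and admissible $g$ with $C(g)<\infty$. They also satisfy
\begin{align}
|g_\star(z)/\kappa-y|\leq|f-y|+\sqrt2-1.\label{eq:add}
\end{align}
\begin{proof}
Apply Proposition \ref{prop:reduce} to $f(\cdot,\bs x)$, taking $z\equiv1$ and $z\equiv-1$ in its first two cases. Let $\bs\phi(\bs x)$ collect the coefficients of $z$. In all cases, $|f-y|\geq\mu(yz)$ for $y=\pm1$. This follows from $\mu(1)=0$ and $\mu(-1)=2$ in the first two, and from Lemma \ref{lem:env} in the third. Hence \eqref{eq:factor} holds for $y=\pm1$, and \eqref{eq:mix} extends it to $|y|\leq1$.

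Put $G=g_\star(z)/\kappa$ and $\delta=1-1/\kappa=\sqrt2-1$. We have shown that $|G\mp1/\kappa|\leq|f\mp1|$. If $|f|\leq1$, this gives $|G-f|\leq\delta$. If $f\geq1$, then $z\geq1$, and so $1-\delta\leq G\leq f-\delta$. The case $f\leq-1$ is symmetric. Each case implies \eqref{eq:add}.
\end{proof}
\end{theorem}

\begin{remark}
The features do not depend on the data. On every binary data set, the optimal loss of $g_\star$ over them is at most $3/2+\sqrt2$ times the optimal loss of $f$. For real targets, \eqref{eq:add} bounds the excess root mean square error by $\sqrt2-1$. The transform $g_\star/\kappa$ used there is $g_{\sqrt2}$ with a rescaled score.
\end{remark}

\section{Lower Bounds for Arbitrary Features}

With additional features, the score can be a nonlinear function of $\bs w^T\bs x$, which might compensate for the choice of transform. To rule this out, we average the features over parallel hyperplanes.

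Let $d\geq3$, $k=d-2$ and $Q=[0,1]^k\times[-1,d]$. For $r_0\geq1$ and $\Lambda>1$, let $\Theta=[r_0,r_0\Lambda]\times[0,1]^k\times[0,1]$. For $q=(\bs u,s)\in Q$ and $\theta=(r,\bs v,t)\in\Theta$, define
\begin{gather*}
\bs x(q)=\frac{(\bs u,s,1)}{2d},\qquad\bs w_\theta=2dr(-\bs v,1,-t),\\
z_\theta(q)=\bs w_\theta^T\bs x(q)=r(s-t-\bs u^T\bs v).
\end{gather*}
Then $\|\bs x(q)\|\leq1$, $\|\bs w_\theta\|\leq2d^{3/2}r$ and $|z_\theta|\leq rd$. For $|a|\leq r_0$, the slice $\{z_\theta=a\}$ of $Q$ is a graph over $[0,1]^k$. The average of a function $b$ on it is
\begin{align*}
A_{\theta,a}b=\int_{[0,1]^k}b(\bs u,t+\bs u^T\bs v+a/r)\,d\bs u.
\end{align*}

To keep the data finite, we fix $\eta>0$ and partition $Q$ into finitely many boxes of positive volume. Let $\bar q$ be the center of the box containing $q$. We take the boxes so small that $|z_\theta(\bar q)-z_\theta(q)|\leq\eta$ for all $q\in Q$ and $\theta\in\Theta$. Any predictor $h$ gives a step function $\tilde h(q)=h(\bs x(\bar q))$, which we extend by zero outside $Q$.

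\begin{lemma}\label{lem:radon}
Given finitely many real $c_j,a_j$ with $|a_j|\leq r_0$, let $T_\theta=\sum_jc_jA_{\theta,a_j}$ and $m(\tau)=\sum_jc_je^{2\pi ia_j\tau}$. Suppose that
\begin{align*}
J=\int_0^\infty|m(\tau)|^2\tau^{-k-1}d\tau<\infty.
\end{align*}
For each feature space $V$ of dimension $D$, there is a function $\Psi\geq0$ such that, for all $h\in V$ and $\theta\in\Theta$,
\begin{align*}
|T_\theta\tilde h|^2\leq\Psi(\theta)\|\tilde h\|_2^2,\qquad\int_\Theta\Psi(\theta)r^{k-1}d\theta\leq JD.
\end{align*}
\begin{proof}
Let $b=\tilde h$, and let $\hat b$ be its Fourier transform. The formula for $T_\theta b$ makes sense for all $r>0$ and $(\bs v,t)\in\R^{k+1}$, and
\begin{align*}
\int_\R(T_\theta b)e^{-2\pi i\lambda t}dt=m(\lambda/r)\hat b(-\lambda\bs v,\lambda).
\end{align*}
Since $|m|$ is even, $\int_0^\infty|m(\lambda/r)|^2r^{k-1}dr=J|\lambda|^k$ for $\lambda\neq0$. By Plancherel's theorem,
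\begin{align*}
\int_\Theta|T_\theta b|^2r^{k-1}d\theta&\leq J\iint|\lambda|^k|\hat b(-\lambda\bs v,\lambda)|^2d\bs v\,d\lambda\\
&=J\|b\|_2^2.
\end{align*}
Take an orthonormal basis $(b_n)$ of $\{\tilde h:h\in V\}$ and set $\Psi(\theta)=\sum_n|T_\theta b_n|^2$. The first claim is the Cauchy--Schwarz inequality. The second follows by summing over $n$.
\end{proof}
\end{lemma}

We can now show that the factor in Theorem \ref{thm:upper} is exact for every transform.

\begin{theorem}\label{thm:sharp}
Let $g$ be admissible and $0<C<C(g)$. There are an admissible $\gamma$ and $\epsilon>0$ with the following property. For every feature space $V$ on the unit ball of $\R^4$, some $\bs w\in\R^4$ and binary data set $P$ satisfy
\begin{align*}
\inf_{h\in V}L_P(g\circ h)>C\,L_P(\gamma[\bs w])+\epsilon.
\end{align*}
\begin{proof}
By Lemma \ref{lem:env}, there are $z_0$, $y_0=\pm1$, $\epsilon_0>0$ and $\gamma$ with square root growth such that the compact interval
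\begin{align*}
I=\{a:(g(a)-y_0)^2\leq C(\gamma(z_0)-y_0)^2+\epsilon_0\}
\end{align*}
does not contain $z_0$. Choose $\omega=\pm1$ and $\delta>0$ with $\omega(a-z_0)\geq2\delta$ on $I$. Let $k=2$, $r_0=\max\{1,|z_0|\}$ and
\begin{align*}
(a_1,a_2,a_3)&=(z_0,1,-1),\\
(c_1,c_2,c_3)&=\omega\left(1,-\tfrac{1+z_0}2,-\tfrac{1-z_0}2\right).
\end{align*}
Since $\sum c_j=\sum c_ja_j=0$, we have $m(\tau)=O(\tau^2)$ at $0$, and $J<\infty$. Consider the condition
\begin{align}
(g(a)-y)^2\leq C(\gamma(z)-y)^2+\epsilon\quad\text{for }y=\pm1.\label{eq:point}
\end{align}
By continuity of $\gamma$ and $g^{-1}$, we can fix $\epsilon,\eta>0$ so that \eqref{eq:point} and $|z-a_j|\leq\eta$ imply $a\in I$ if $j=1$, and $|a-a_j|\leq\delta/r_0$ if $j=2,3$.

Suppose that the claim fails for a space $V$ of dimension $D$. Fix $\Lambda$, the partition and $\theta$. The quantity
\begin{align*}
L_P(g\circ h)-C\,L_P(\gamma[\bs w_\theta])-\epsilon
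\end{align*}
is convex in $h$ and affine in $P$. Let $P$ range over the simplex of distributions on the finitely many pairs $(\bs x(\bar q),\pm1)$. By the minimax theorem \cite{sion}, $\inf_h\max_P=\max_P\inf_h\leq0$. The outer infimum is attained, because the maximum is continuous and coercive in the values $h(\bs x(\bar q))$. Hence, some $h_\theta\in V$ satisfies \eqref{eq:point} with $a=\tilde h_\theta(q)$ and $z=z_\theta(\bar q)$ for every $q\in Q$.

Since $|c_2|+|c_3|=r_0$, it follows that
\begin{align*}
T_\theta\tilde h_\theta=\sum_jc_j(A_{\theta,a_j}\tilde h_\theta-a_j)\geq2\delta-\delta=\delta.
\end{align*}
Lemma \ref{lem:env} and \eqref{eq:point} also give $\mu(\tilde h_\theta)^2=O(r)$. As $\mu(a)^2\sim2|a|$ for large $|a|$, we get $\|\tilde h_\theta\|_2\leq Mr$, with $M$ independent of $\theta$ and $\Lambda$. Lemma \ref{lem:radon} yields $\Psi(\theta)\geq\delta^2/(Mr)^2$, and so
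\begin{align*}
JD\geq(\delta/M)^2\log\Lambda.
\end{align*}
This is false for large $\Lambda$.
\end{proof}
\end{theorem}

\begin{remark}
For real targets, an additive term is unavoidable. Choose $\gamma\in\{g_1,g_2\}$ and $|z_0|<1$ with $y_0=\gamma(z_0)\neq g(z_0)$. With the targets $\{-1,y_0,1\}$, the same proof works for every finite $C$. We do not claim that the additive terms in Theorem \ref{thm:upper} are optimal.
\end{remark}

The identity transform has an infinite factor. For linear regression, we can prove more: three weights suffice, the data need not depend on the features, and the gap is the largest possible. Note that predicting zero has loss $1$ on binary data. Let
\begin{align*}
I_d(\Lambda)=\int_1^\Lambda t^{d-4}dt.
\end{align*}

\begin{theorem}\label{thm:linear}
Let $g$ have square root growth. There is $M=M(g)$ such that, for all $d\geq3$, $0<\epsilon<1$ and $\Lambda>1$, some random pair $(\bs w,P)$ has the following properties. Always, $P$ is a binary data set in the unit ball of $\R^d$, and
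\begin{align*}
\|\bs w\|\leq Md^5\epsilon^{-2}\Lambda,\qquad L_P(g[\bs w])\leq\epsilon.
\end{align*}
However, every feature space $V$ of dimension $D$ satisfies
\begin{align*}
\E\min_{h\in V}L_P(h)\geq1-\epsilon-\frac{Md^5D}{\epsilon^3I_d(\Lambda)}.
\end{align*}
\begin{proof}
Let $K$ be the Lipschitz constant of the loss. Set
\begin{align*}
\eta=\frac\epsilon{5K},\qquad\ell=\frac{8k^2}{\eta\epsilon},\qquad r_0=2\pi k\ell.
\end{align*}

\emph{The averages.} For $1\leq j\leq k$, let
\begin{align*}
\beta_j=\frac1{j\ell}\prod_{1\leq n\leq k,\ n\neq j}\frac{n^2-\ell^{-2}}{n^2-j^2}.
\end{align*}
Every odd polynomial $p$ of degree below $2k$ satisfies $p(1)=\sum_j\beta_jp(j\ell)$, by Lagrange interpolation of $p(z)/z$ in the variable $z^2$. Moreover, $|\beta_j|\leq2/(j\ell)$, since
\begin{align*}
\prod_{n\neq j}\frac{n^2}{|n^2-j^2|}=\frac{2(k!)^2}{(k-j)!(k+j)!}\leq2.
\end{align*}
Write $S_{\theta,a}=(A_{\theta,a}-A_{\theta,-a})/2$ and take
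\begin{align*}
T_\theta=S_{\theta,1}-\sum_j\beta_jS_{\theta,j\ell}.
\end{align*}
In the notation of Lemma \ref{lem:radon}, $\sum|c_j|\leq2$, $|a_j|\leq k\ell$, and $\sum c_ja_j^n=0$ for $0\leq n\leq2k$. Taylor's formula gives $|m(\tau)|\leq2\min\{1,(r_0\tau)^k\}$ for $\tau>0$. Hence $J\leq8r_0^k$.

\emph{The data.} Draw $\theta\in\Theta$ with density $r^{k-2}/(r_0^{k-1}I_d(\Lambda))$, and put $\bs w=\bs w_\theta$. Let $P$ be the law of $(\bs x(\bar q),y)$, where $y$ is a uniform sign and $q$ is drawn as follows.
\begin{itemize}
\item With probability $p_0=\eta/(rd)$, it is uniform on $Q$, independently of $y$.
\item With probability $p_j=\eta/(kj\ell)$, for $1\leq j\leq k$, it is uniform on the two slices $z_\theta=\pm j\ell$, independently of $y$.
\item Otherwise, it is uniform on the slice $z_\theta=y$.
\end{itemize}
Since $(g(z)-y)^2\leq K|z-y|$ for $y=\pm1$,
\begin{align*}
L_P(g[\bs w])\leq K\Big(\eta+2rdp_0+\sum_{j\geq1}2j\ell p_j\Big)=\epsilon.
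\end{align*}

\emph{The linear models.} Let $h\in V$ satisfy $\E_Ph^2\leq1$. As $Q$ has volume $d+1$, the first part of $P$ gives $\|\tilde h\|_2^2\leq2d^2r/\eta$. The second part gives $\sum_{j\geq1}p_j(S_{\theta,j\ell}\tilde h)^2\leq1$, and thus
\begin{align*}
\Big(\sum_j\beta_jS_{\theta,j\ell}\tilde h\Big)^2\leq\sum_{j\geq1}\frac{\beta_j^2}{p_j}\leq\frac{4k^2}{\eta\ell}=\frac\epsilon2.
\end{align*}
Only the third part contributes to $\E_P[yh]$. Therefore,
\begin{align*}
(\E_P[yh])^2\leq(S_{\theta,1}\tilde h)^2&\leq\epsilon+2(T_\theta\tilde h)^2\\
&\leq\epsilon+4d^2r\Psi(\theta)/\eta.
\end{align*}
The supremum of the left side over these $h$ equals $1-\min_VL_P$. By Lemma \ref{lem:radon}, $\E[r\Psi(\theta)]\leq8r_0D/I_d(\Lambda)$. Substituting $\eta$ and $r_0=80\pi Kk^3/\epsilon^2$ gives the bound on the loss. The bound on the weights follows from $\|\bs w\|\leq2d^{3/2}r_0\Lambda$.
\end{proof}
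\end{theorem}

\begin{remark}\label{rem:rates}
Fix $\epsilon<1/2$ and require $\|\bs w\|\leq B$. To reach even the loss $1-2\epsilon$, linear regression needs $\Omega(\log B)$ features for $d=3$, and $\Omega(B^{d-3})$ features for fixed $d\geq4$. With $\Lambda=2$, it needs $2^{\Omega(d)}$ features at $B=O(d^5)$. These bounds also hold for random features drawn independently of $(\bs w,P)$. They do not cover features chosen after seeing the inputs, whose distribution depends on $\bs w$.
\end{remark}

\section{Linear Model for Two Weights}

It remains to show that $d\geq3$ is necessary. We approximate the multiplicative functions
\begin{align*}
\chi_\sigma(z)=\sign(z)|z|^\sigma,\qquad\operatorname{Re}\sigma=1/3,
\end{align*}
where $\chi_\sigma(0)=0$, with small relative error at all scales. A kernel has \emph{finite rank} if it is a finite sum of products of a function of its first argument and a function of its second.

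\begin{lemma}\label{lem:kernel}
For $\operatorname{Re}\sigma=1/3$ and $\delta>0$, there is a complex kernel $H$ of finite rank such that, for all $\bs w,\bs x\in\R^2$,
\begin{align*}
|H(\bs w,\bs x)-\chi_\sigma(\bs w^T\bs x)|\leq\delta|\bs w^T\bs x|^{1/3}.
\end{align*}
\begin{proof}
We first approximate $\chi_\sigma(\xi-\zeta)$ for real $\xi,\zeta$. For $\Delta\geq1$ and $a\in\R$, define the absolutely convergent series
\begin{align*}
F_a(\xi)=\sum_{\tau\in a+\Delta\mathbb Z}e^{-\sigma\tau/3}\big(\exp(ie^\tau\xi)-1\big),
\end{align*}
and the finite rank kernel
\begin{align*}
U_a(\xi,\zeta)=(F_a(\xi)-F_a(\zeta))^2(F_a(-2\xi)-F_a(-2\zeta)).
\end{align*}
It vanishes when $\xi=\zeta$. Let $u=\xi-\zeta\neq0$ and $\tau'=\tau+\log|u|$. In each of the three factors, the term indexed by $\tau$ has modulus at most
\begin{align*}
2e^{-\tau/9}\min\{1,e^\tau|u|\}\leq2|u|^{1/9}e^{-|\tau'|/9}.
\end{align*}
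At most one index has $|\tau'|<\Delta/2$. Over the others, the sum of $e^{-|\tau'|/9}$ is $O(e^{-\Delta/18})$. Thus, the products whose three indices are not all equal contribute $O(e^{-\Delta/18})|u|^{1/3}$, with an absolute constant.

When the indices are equal, the phases cancel:
\begin{multline*}
(e^{i\lambda\xi}-e^{i\lambda\zeta})^2(e^{-2i\lambda\xi}-e^{-2i\lambda\zeta})\\
=i(4\sin\lambda u-2\sin2\lambda u).
\end{multline*}
With $G(\tau)=e^{-\sigma\tau}(4\sin e^\tau-2\sin2e^\tau)$, we obtain
\begin{align*}
\frac{U_a(\xi,\zeta)}{i\chi_\sigma(u)}=\sum_{\tau\in a+\Delta\mathbb Z}G(\tau')+O(e^{-\Delta/18}).
\end{align*}
Sum over $a=j\Delta/n$ for $0\leq j<n$, and multiply by $\Delta/n$. The error becomes $O(\Delta e^{-\Delta/18})$, and the main term is a shifted Riemann sum of $G$ with mesh $\Delta/n$. As $G$ is continuous and $O(e^{-|\tau|/3})$, these sums converge, uniformly in the shift, to
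\begin{align*}
\int_\R G&=(4-2^{\sigma+1})\int_0^\infty t^{-\sigma-1}\sin t\,dt\\
&=(2^{\sigma+1}-4)\Gamma(-\sigma)\sin(\pi\sigma/2)\neq0.
\end{align*}
Choose $\Delta$ and then $n$ large, and divide the summed kernel by $i\int G$. This gives a finite rank $U$ with $|U(\xi,\zeta)-\chi_\sigma(u)|\leq\delta|u|^{1/3}$.

If $w_1x_2\neq0$, then $\bs w^T\bs x=w_1x_2(x_1/x_2+w_2/w_1)$. By multiplicativity, we may take
\begin{align*}
H(\bs w,\bs x)={}&\chi_\sigma(w_1)\chi_\sigma(x_2)U(x_1/x_2,-w_2/w_1)\\
&+\chi_\sigma(w_1)\chi_\sigma(x_1)\mathbf1\{x_2=0\}\\
&+\mathbf1\{w_1=0\}\chi_\sigma(w_2)\chi_\sigma(x_2),
\end{align*}
where the first term is zero if $w_1x_2=0$.
\end{proof}
\end{lemma}

We now follow $g$ closely within the target range. Outside this range, it is enough to grow more slowly than $g$, and convexity forces $g$ to grow at least like a square root.

\begin{theorem}\label{thm:two}
Let $g$ be odd and admissible, and let $\epsilon>0$. There is a feature space $V$ on $\R^2$ such that, for every $\bs w\in\R^2$, some $h\in V$ satisfies
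\begin{align*}
(h(\bs x)-y)^2\leq(g(\bs w^T\bs x)-y)^2+\epsilon
\end{align*}
for all $\bs x\in\R^2$ and $|y|\leq1$.
\begin{proof}
Let $\bar g$ be $g$ clipped to $[-1,1]$, so that $|\bar g-y|\leq\min\{2,|g-y|\}$. Since $g$ is locally Lipschitz and $g(0)=0$, the function $p(\tau)=e^{-\tau/3}\bar g(e^\tau)$ is bounded by a constant $M$.

Let $N>1$. Extend the restriction of $p$ to $|\tau|\leq\log N$ to a continuous periodic function bounded by $M$. Approximate this extension within $1/N$ by a real trigonometric polynomial $p_N$. The function $\chi_{1/3}(z)p_N(\log|z|)$, set to zero at $z=0$, is a finite linear combination of functions $\chi_\sigma$ with $\operatorname{Re}\sigma=1/3$. By Lemma \ref{lem:kernel}, after taking real parts, a real finite rank kernel $H(\bs w,\bs x)$ approximates it within $|z|^{1/3}/N$, where $z=\bs w^T\bs x$. Let $V$ be the span of the functions $h=H(\bs w,\cdot)$.

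We have $|h|\leq(M+2)|z|^{1/3}$ everywhere, and
\begin{align*}
|h-\bar g(z)|\leq\begin{cases}(2M+2)N^{-1/3},&|z|<1/N,\\2N^{-2/3},&1/N\leq|z|\leq N.\end{cases}
\end{align*}
For large $N$, this proves the claim when $|z|\leq N$. When $|z|>N$ and $N$ is large, Lemma \ref{lem:env} gives
\begin{align*}
|h-y|&\leq(M+2)|z|^{1/3}+1\leq\sqrt{2+2|z|}-2\\
&\leq|g(z)|-1\leq|g(z)-y|,
\end{align*}
as required.
\end{proof}
\end{theorem}

The number of features in Theorem \ref{thm:two} does not depend on the size of the weights or inputs. In higher dimensions, the construction shows that the lower bounds for fixed $d$ in Remark \ref{rem:rates} are tight up to a factor $O(B)$. We leave the exact order open.

\begin{corollary}
Let $g$ be odd with square root growth, and let $d\geq3$, $B\geq1$ and $\epsilon>0$. There is a feature space $V$ of dimension $O_{g,d,\epsilon}(B^{d-2})$ such that every data set in the unit ball of $\R^d$ satisfies
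\begin{align*}
\min_{h\in V}L_P(h)\leq\min_{\|\bs w\|\leq B}L_P(g[\bs w])+\epsilon.
\end{align*}
\begin{proof}
Write $\bs x=(x_1,\bs x')$ and $\bs w=(w_1,\bs w')$. Take an $\epsilon/(2KB)$-net of the unit sphere of $\R^{d-1}$ with $O(B^{d-2})$ points. Assign to each $\bs x$ a net point $\bs n(\bs x)$ nearest to the direction of $\bs x'$, arbitrarily if $\bs x'=\bs0$. Replacing $\bs x'$ by $\|\bs x'\|\bs n(\bs x)$ changes the loss of $g[\bs w]$ by at most $\epsilon/2$. On each cell $\{\bs n(\bs x)=\bs n\}$, the resulting model has the two inputs $(x_1,\|\bs x'\|)$ and the two weights $(w_1,\bs n^T\bs w')$. Using one copy of the space from Theorem \ref{thm:two} on each cell, with accuracy $\epsilon/2$, proves the claim.
\end{proof}
\end{corollary}

\end{document}
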